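\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\title{A gradient-flow proof of local convergence and Nash optimality\\
in the intrinsic encirclement game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Zhou, Xu, Li,
Wahlberg and Hu on encirclement between an active and a passive group, each
with at least three players. Seen from the active centroid, their closed loop
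consists of two independent gradient flows. One sum-of-squares identity settles
all three active topologies, and the discrete Wirtinger inequality settles the
passive ring. For a small enough fleeing gain and initial states near the
target, the players converge exponentially to two concentric regular polygons,
and no unilateral deviation is profitable. The printed theorem needs three
corrections, each forced by an example: convergence is local, the two polygons
must be free to rotate separately, and the state costs are not all nonnegative
near the target for any fixed gain. Our proof uses no sign condition on the
costs.
\end{abstract}

\section{Introduction}\label{sec1}

In encirclement control, a team of agents has to spread out around one or more
targets \cite{chen,franchi}. A design is called intrinsic if the controller is
given no reference shape, so that the pattern results from the interaction graph
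and the interaction laws. Such designs were developed for reduced attitudes in
\cite{song,zhang}, and within differential games by Li and Hu \cite{li}.

Zhou, Xu, Li, Wahlberg and Hu \cite{zhou} extended this approach to two opposing
groups. Their main result \cite[Theorem~2]{zhou} states that, for a small
fleeing gain $\beta_1$, explicit feedback laws form a Nash equilibrium and steer
the groups to two concentric circles. Their argument is the only one known to
us. It uses a theorem on kernels of partitioned Hessians, a diagonalization of
block-circulant matrices, entrywise formulas for two Hessians, and lemmas on
optimality and manifold stability from \cite{li}. The spectral computation is
carried out for one Fourier block of one topology, and the other blocks and
topologies are left to the reader.

That theorem cannot hold exactly as printed. Convergence is only local, as the
problem statement of \cite{zhou} anticipates. The attracting manifold has to
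contain all relative rotations of the two polygons. Also, the state costs are
nonnegative only in a pointwise sense, with a bound on $\beta_1$ that depends on
the point. We prove the theorem with these three corrections, for the same
costs, feedback laws and graphs, and for all group sizes $m,n\ge3$.

The simplification has three sources. First, a linear change of variables
decouples the groups exactly, which removes the partitioned Hessians and the
cascade argument. Second, each polygon is handled by one formula, without
Fourier blocks and without a case distinction between the topologies. Third,
the Nash property is read off from a completed square. This is immediate for
deviations after which the state returns to the target. Other deviations need
an energy estimate, because the costs change sign. Active deviations that never
return need one further lemma, which is the only technical step.

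Several tools are classical. Convexity combined with a Wirtinger-type inequality
is a known route to circular minimizers in celestial mechanics; see Barutello
and Terracini \cite{barutello}. Radial and tangential coordinates are customary
for rings, where they are usually followed by a Fourier transform \cite{garcia}.
The gradient inequality in Lemma~\ref{lem:flow} is of the type used by Polyak
\cite{polyak}, and completing the square is the standard verification argument
\cite{basar}. We have not seen identity \eqref{eq:sos} elsewhere.

Section~\ref{sec2} recalls the game. Section~\ref{sec3} decouples the groups and
treats the two polygons, and Section~\ref{sec4} proves the theorem.
Section~\ref{sec5} shows that the corrections are necessary, and
Section~\ref{sec6} concludes.

\textit{Notations:} The plane is identified with $\mathbb C$. Inner products,
norms and gradients on $\mathbb C^k$ are those of $\mathbb R^{2k}$. A bar denotes
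the mean of the entries of a vector, never a conjugate, and $\one$ is the
all-ones vector. The rotation orbit of $\xi$ is
$\Orb(\xi)=\{e^{\ii\theta}\xi:\theta\in\mathbb R\}$. We write $f\asymp g$ if each
is at most a constant times the other. Positive constants $C,\lambda$ may change
from line to line.

\section{Problem formulation}\label{sec2}

There are $m\ge3$ active players at $x_i^a$, $i\in\mathbb Z_m$, and $n\ge3$
passive players at $x_j^p$, $j\in\mathbb Z_n$. Each player $l$ moves by
$\dot x_l=u_l$. Each group has an undirected graph, with neighbor sets
$\mathcal N_i^a$ and $\mathcal N_j^p$ specified in Section~\ref{sec3.2}. Let
$x_c$ be the active centroid. For positive gains
$\alpha_1,\alpha_2,\beta_1,\beta_2$, put
\begin{align*}
V^a&=\frac{\alpha_1}{2n}\sum_{i,j}|x_i^a-x_j^p|^2
 +\frac{\alpha_2}{2}\sum_i\sum_{k\in\mathcal N_i^a}\frac1{|x_i^a-x_k^a|},\\
V^p&=\beta_1\sum_j\frac1{|x_j^p-x_c|}
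 +\frac{\beta_2}{6}\sum_j\sum_{k\in\mathcal N_j^p}|x_j^p-x_k^p|^3
\end{align*}
on the set $\Omega$ where no denominator vanishes. Let $V_l$ be $V^a$ or $V^p$
according to the group of player $l$, and let $\nabla_l$ be the gradient in
$x_l$. The feedback laws and state costs of \cite{zhou} are
\begin{equation}\label{eq:uq}
u_l^*=-\nabla_lV_l,\qquad
q_l=|\nabla_lV_l|^2+2\sum_{k\ne l}\langle\nabla_kV_l,\nabla_kV_k\rangle,
\end{equation}
where $k$ runs over both groups.\footnote{In \cite{zhou} the two gradients are
written $C^a(x)x$ and $C^p(x)x$. The coefficient $\alpha_2/2$ in $V^a$ is printed
there as $\alpha_2/d_i^a$, with $d_i^a$ the degree. The two agree for odd $m$,
and the matrix $C^a$ and the explicit controller of \cite{zhou} correspond to
$\alpha_2/2$ for every $m$.} Player $l$ minimizes
\[
J_l=\liminf_{T\to\infty}\frac12\int_0^T\big(q_l(x)+|u_l|^2\big)\,dt .
\]
The lower limit is the convention most favorable to a deviating player.

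\begin{definition}
A \emph{deviation} of player $l$ is any locally square-integrable control $u_l$
for which the state exists in $\Omega$ for all $t\ge0$ while the other players
use their feedback laws. The profile $u^*$ is a \emph{Nash equilibrium strategy}
from $x(0)$ if no deviation of any player $l$ lowers $J_l$.
\end{definition}

For radii $r_a,r_p$, let $z_i^*=r_ae^{2\pi\ii i/m}$ and
$y_j^*=r_pe^{2\pi\ii j/n}$. The target is the manifold of concentric polygons
\[
\M=\{(z+s\one,\;y+s\one):\ z\in\Orb(z^*),\ y\in\Orb(y^*),\ s\in\mathbb C\}.
\]
For $x^*\in\M$, the set $\M_{\rm T}(x^*)$ of \cite{zhou} consists of the rigid
motions of $x^*$. Thus $\M$ is the union of these sets over the relative angle
of the polygons. Each $V_l$ has a constant value $V_l^*$ on $\M$.

\begin{problem}
Find the radii and show that, for small $\beta_1$ and $x(0)$ near $\M$, the
profile $u^*$ is a Nash equilibrium strategy whose trajectory converges to a
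point of $\M$.
\end{problem}

\section{Symmetry reduction and minimal polygons}\label{sec3}

\subsection{Removing the translations}\label{sec3.1}

Put $z_i=x_i^a-x_c$ and $y_j=x_j^p-x_c$. Then $V^p$ is a function $P(y)$ of $y$
alone. Define
\[
E(z)=\frac{\alpha_1}2\|z\|^2
 +\frac{\alpha_2}2\sum_i\sum_{k\in\mathcal N_i^a}\frac1{|z_i-z_k|},\qquad
F(y)=P(y)+\frac{n\alpha_1}2|\bar y|^2,\qquad
Y(y)=\frac{m\alpha_1}{2n}\|y\|^2 .
\]
Since $\bar z=0$, we have $V^a=E(z)+Y(y)$. We write $E^*,F^*,Y^*$ for the values
at $z^*$ and $y^*$.

\begin{lemma}\label{lem:split}
Under $u^*$,
\begin{equation}\label{eq:split}
\dot z=-\nabla E(z),\qquad \dot y=-\nabla F(y),\qquad \dot x_c=\alpha_1\bar y .
\end{equation}
If one passive player adds $v$ to its control, $\dot y$ gains a term of norm
$|v|$. If one active player does so, $\dot z$ gains a term of norm at most $|v|$
and $\dot y$ gains $-(v/m)\one$.
\end{lemma}

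\begin{proof}
We have $u_i^{a*}=-\nabla_iE+\alpha_1\bar y$ and $u_j^{p*}=-\nabla_jP$. The pair
forces cancel and $\bar z=0$, so $\sum_i\nabla_iE=0$ and
$\dot x_c=\alpha_1\bar y$. Subtract $\dot x_c$ from every velocity and use
$\nabla_jF=\nabla_jP+\alpha_1\bar y$. An extra passive input leaves $\dot x_c$
unchanged. An extra active input adds $v/m$ to it, and the resulting term in
$\dot z$ has squared norm $(1-1/m)|v|^2$.
\end{proof}

Both $E$ and $F$ are invariant under rotations, which suggests the following
notion.

\begin{definition}
Let $W$ be rotation invariant and smooth near $\xi^*\ne0$. We call $\xi^*$ a
\emph{nondegenerate minimum} if $\nabla W(\xi^*)=0$ and the Hessian at $\xi^*$ is
positive semi-definite with kernel $\mathbb R\,\ii\xi^*$.
\end{definition}

At a critical point the kernel always contains $\ii\xi^*$, because $\nabla W$
vanishes along the orbit.

\subsection{The topologies and their polygons}\label{sec3.2}

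\begin{assumption}\label{ass1}
The active graph is given by $\mathcal N_i^a=i+S$, where
\[
S=\begin{cases}
\{\frac{m-1}2,\frac{m+1}2\}, & m\text{ odd},\\[2pt]
\{\frac m2-1,\frac m2,\frac m2+1\}, & m\equiv2\pmod4,\\[2pt]
\{\frac m4,\frac m4+1,\dots,\frac{3m}4\}, & m\equiv0\pmod4 .
\end{cases}
\]
\end{assumption}

\begin{assumption}\label{ass2}
The passive graph is the ring $\mathcal N_j^p=\{j-1,j+1\}$.
\end{assumption}

These are the graphs of \cite{zhou}, labeled so that on $\M$ active neighbors
are farthest apart and passive neighbors are closest. The first active graph is
a ring. The second consists of two rings, on the even and the odd labels, joined
by $i\mapsto i+m/2$; this is the matching that the farthest-neighbor rule of
\cite{zhou} prescribes. The third is the output of \cite[Algorithm~1]{zhou} when
member $b$ of subgroup $k$ gets the label $(b-1)m/4+k-1$. All we shall use is
that the active graph is connected and that
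\begin{equation}\label{eq:S}
S=m-S,\qquad \lfloor m/2\rfloor\in S\subset[m/4,\,3m/4].
\end{equation}

With $s_k=\sin(\pi k/m)$, $c_k=\cos(\pi k/m)$ and $\delta=2\sin(\pi/n)$, set
\begin{equation}\label{eq:radii}
r_a^3=\frac{\alpha_2}{4\alpha_1}\sum_{k\in S}\frac1{s_k},\qquad
r_p^4=\frac{\beta_1}{\beta_2\delta^3},\qquad
\tau=\frac{\beta_1}{\alpha_1r_p^3}
    =\frac{(\beta_1\beta_2^3\delta^9)^{1/4}}{\alpha_1}.
\end{equation}
These radii agree with \cite[Table~1]{zhou}, except that for odd $m$ the sine in
the denominator there should be cubed. Both $r_p$ and $\tau$ tend to zero with
$\beta_1$.

\begin{lemma}\label{lem:active}
Under Assumption~\ref{ass1}, $z^*$ is a nondegenerate minimum of $E$.
\end{lemma}

\begin{proof}
The chord from $z_i^*$ to $z_{i+k}^*$ has length $2r_as_k$. Put
$\omega_k=\alpha_2/(2r_as_k)^3$, so that \eqref{eq:radii} reads
$\alpha_1=2\sum_{k\in S}\omega_ks_k^2$. Pairing $k$ with $m-k$ gives
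$\nabla_iE(z^*)=(\alpha_1-2\sum_k\omega_ks_k^2)z_i^*=0$.

Write a perturbation as $h_i=(a_i+\ii b_i)z_i^*/r_a$ with $a_i,b_i$ real. For the
pair $(i,i+k)$, let $A_\pm=a_{i+k}\pm a_i$ and $B_\pm=b_{i+k}\pm b_i$. Rotate the
ends of the chord to the angles $\mp\pi k/m$. The chord is then vertical, and
$h_{i+k}-h_i$ becomes
\[
(a_{i+k}+\ii b_{i+k})(c_k+\ii s_k)-(a_i+\ii b_i)(c_k-\ii s_k).
\]
Its components along and across the chord are therefore
\[
H_\parallel=s_kA_++c_kB_-,\qquad H_\perp=c_kA_--s_kB_+ .
\]
The second variation of $\alpha_2/|z_{i+k}-z_i|$ is
$\omega_k(2H_\parallel^2-H_\perp^2)$. The quantity
$\Sigma=A_+^2+A_-^2+B_+^2+B_-^2$ satisfies $\sum_i\Sigma=4\|h\|^2$. Hence the
formula for $\alpha_1$ lets us distribute the term $\alpha_1\|h\|^2$ over the
edges:
\[
\nabla^2E(z^*)[h,h]=\frac12\sum_{k\in S}\omega_k\sum_i
 \big(s_k^2\Sigma+2H_\parallel^2-H_\perp^2\big).
\]
Expanding the squares,
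\[
s_k^2\Sigma+H_\parallel^2-H_\perp^2
=2s_k^2A_+^2+(s_k^2-c_k^2)A_-^2+B_-^2+2s_kc_k(A_+B_-+A_-B_+).
\]
The last bracket equals $2(a_{i+k}b_{i+k}-a_ib_i)$ and sums to zero over $i$.
Thus
\begin{equation}\label{eq:sos}
\nabla^2E(z^*)[h,h]=\frac12\sum_{k\in S}\omega_k\sum_i
 \Big(H_\parallel^2+2s_k^2A_+^2+(s_k^2-c_k^2)A_-^2+B_-^2\Big).
\end{equation}
By \eqref{eq:S}, $s_k^2\ge c_k^2$ on $S$, strictly for $k=\lfloor m/2\rfloor$. So
\eqref{eq:sos} is nonnegative. If it vanishes, then $A_+=A_-=0$ for that $k$,
whence $a=0$. Also $B_-=0$ on every edge, so $b$ is constant by connectivity.
This means $h\in\mathbb R\,\ii z^*$.
\end{proof}

For the passive ring let $e_j=|y_{j+1}-y_j|$, so that
$P=\beta_1\sum_j|y_j|^{-1}+\frac{\beta_2}3\sum_je_j^3$. The ring Laplacian has
eigenvalues $4\sin^2(\pi k/n)$, $k\in\mathbb Z_n$. This gives the discrete
Wirtinger inequality \cite{fan}
\begin{equation}\label{eq:wirt}
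\sum_je_j^2\ge\delta^2\big(\|y\|^2-n|\bar y|^2\big).
\end{equation}

\begin{lemma}\label{lem:passive}
Under Assumption~\ref{ass2}, if $\tau<1$, then $y^*$ is a global and
nondegenerate minimum of $F$.
\end{lemma}

\begin{proof}
Put $d=\delta r_p$ and $\kappa=\tau\alpha_1=\beta_1/r_p^3=\beta_2d\delta^2$. For
$\rho>0$ and $e\ge0$,
\[
\frac{\beta_1}\rho\ge\frac\kappa2\big(3r_p^2-\rho^2+(\rho-r_p)^2\big),\qquad
\frac{e^3}3\ge\frac d6\big(3e^2-d^2+(e-d)^2\big).
\]
The first is the tangent-line bound at $r_p$, and the two sides of the second
differ by $e(e-d)^2/3$. Apply them to $\rho=|y_j|$ and $e=e_j$, and then use
\eqref{eq:wirt}. All three inequalities are equalities at $y^*$, so
\begin{equation}\label{eq:F}
F(y)-F^*\ge\frac\kappa2\sum_j(|y_j|-r_p)^2+\frac{\beta_2d}6\sum_j(e_j-d)^2
 +\frac{n(\alpha_1-\kappa)}2|\bar y|^2 .
\end{equation}
Hence $y^*$ is a global minimum. If $h$ is in the kernel of the Hessian,
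\eqref{eq:F} forces the first variations of all $|y_j|$ and $e_j$ along $h$ to
vanish. The former give $h_j=\ii b_jy_j^*$ with $b_j$ real. The latter then read
$r_p\cos(\pi/n)(b_{j+1}-b_j)=0$, so $b$ is constant.
\end{proof}

Since cubes dominate squares, \eqref{eq:wirt} also gives
\begin{equation}\label{eq:coercive}
Y(y)\le\frac mn\Big(\frac{n\alpha_1}2|\bar y|^2
 +\frac{\alpha_1}{2\delta^2}\sum_je_j^2\Big)\le\frac mnF(y)+C .
\end{equation}

\section{Game analysis}\label{sec4}

The coupled Hamilton--Jacobi--Bellman (HJB) equations of the game are
\begin{equation}\label{eq:hjb}
\frac12q_l-\frac12|\nabla_lV_l|^2
 -\sum_{k\ne l}\langle\nabla_kV_l,\nabla_kV_k\rangle=0
 \qquad\text{for every player }l .
\end{equation}
One lemma on gradient flows will serve both for convergence and for deviations.

\begin{lemma}\label{lem:flow}
Let $\xi^*$ be a nondegenerate minimum of $W$, with value $W^*$ and orbit $\Orb$.
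On every thin enough tube $\U=\{\dist(\cdot,\Orb)\le\rho\}$,
\begin{equation}\label{eq:comp}
W-W^*\asymp\|\nabla W\|^2\asymp\dist(\cdot,\Orb)^2 .
\end{equation}
Fix $\varepsilon>0$ with $W-W^*>3\varepsilon$ on $\partial\U$. Let
$\dot\xi=-\nabla W(\xi)+w$, with $\xi(0)\in\U$ and $W(\xi(0))<W^*+\varepsilon$.
Then:
\begin{itemize}
\item[(a)] $W(\xi(T))-W^*\le\varepsilon+\frac14\int_0^T\|w\|^2dt$, whether or not
$\xi$ stays in $\U$;
\item[(b)] if $\int_0^\infty\|w\|^2dt\le8\varepsilon$, then $\xi$ stays in $\U$
and $W(\xi)\to W^*$;
\item[(c)] if $w=0$, then
$\dist(\xi(t),\Orb)\le Ce^{-\lambda t}\dist(\xi(0),\Orb)$, and $\xi$ converges
exponentially to a point of $\Orb$.
\end{itemize}
\end{lemma}

\begin{proof}
After a rotation, the point of $\Orb$ nearest to $\xi$ is $\xi^*$. Then
$\xi-\xi^*$ is orthogonal to the kernel of the Hessian, and Taylor's formula
gives \eqref{eq:comp}. Next,
\begin{equation}\label{eq:energy}
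\dot W=-\|\nabla W\|^2+\langle\nabla W,w\rangle
\le\min\Big\{\tfrac14\|w\|^2,\ -\tfrac12\|\nabla W\|^2+\tfrac12\|w\|^2\Big\}.
\end{equation}
The first bound gives (a), so in case (b) $\xi$ never reaches $\partial\U$. The
second then gives $\dot W\le-\lambda(W-W^*)+\frac12\|w\|^2$ with an integrable
last term, which proves (b). If $w=0$ the decay is exponential. By
\eqref{eq:comp}, so is that of $\dist(\xi,\Orb)$ and of $\|\dot\xi\|$, which
proves (c).
\end{proof}

The next lemma is needed only for active deviations after which the state does
not return to $\M$. It says that breaking the passive polygon takes a definite
effort and brings a bounded reward.

\begin{lemma}\label{lem:small}
There is $\tau_0\in(0,1)$, depending only on $n$, with the following property.
Let $\tau\le\tau_0$, let $\dot y=-\nabla F(y)-(v/m)\one$ with $y(0)$ close enough
to $\Orb(y^*)$, and let $I=\int_0^\infty|v|^2dt$.
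\begin{itemize}
\item[(a)] If $I\le10Y^*$, then $Y(y(t))\to Y^*$.
\item[(b)] If $I<\infty$, then $\limsup_{t\to\infty}Y(y(t))\le6Y^*$.
\end{itemize}
\end{lemma}

We prove it in the appendix.

\begin{theorem}\label{thm}
Let $m,n\ge3$ and $\alpha_1,\alpha_2,\beta_2>0$. Suppose that
Assumptions~\ref{ass1} and \ref{ass2} hold, and define $\M$ with the radii
\eqref{eq:radii}.
\begin{itemize}
\item[(i)] For every $\beta_1>0$, the functions $V_l$ are positive and solve
\eqref{eq:hjb} on $\Omega$. At each $x\in\Omega$ where the passive players do not
all coincide, every $q_l(x)$ is positive once $\beta_1$ is below a threshold that
depends on $x$.
\item[(ii)] Let $0<\beta_1<\alpha_1^4/(\beta_2^3\delta^9)$, that is, $\tau<1$.
Under $u^*$, the manifold $\M$ consists of equilibria and is locally
exponentially stable. From any $x(0)$ near $\M$, the state stays in $\Omega$, has
no collision within either group, and converges to a point $x^*\in\M$, hence to
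$\M_{\rm T}(x^*)$. The cost integrals converge to $J_l=V_l(x(0))-V_l^*$, and no
deviation with $\dist(x(t),\M)\to0$ lowers $J_l$.
\item[(iii)] There is a constant $\beta_1^*>0$ such that, for each
$\beta_1\in(0,\beta_1^*]$, part (ii) applies and $u^*$ is a Nash equilibrium
strategy, against all deviations, from every $x(0)$ in a neighborhood of $\M$.
\end{itemize}
The neighborhoods may depend on the gains.
\end{theorem}

\begin{proof}
(i) Positivity of $V_l$ is clear, and \eqref{eq:hjb} restates \eqref{eq:uq}. Fix
$x$ and set $\beta_1=0$. Then $V^p$ does not depend on $x^a$, and
$\langle y,\nabla P\rangle=\beta_2\sum_je_j^3>0$. Hence $q_l\ge\|\nabla P\|^2>0$
for passive $l$, and $q_l\ge\frac{2m\alpha_1}n\langle y,\nabla P\rangle>0$ for
active $l$. Continuity in $\beta_1$ gives the threshold.

(ii) In the linear coordinates $(x_c,z,y)$ we have
$\M=\mathbb C\times\Orb(z^*)\times\Orb(y^*)$, and \eqref{eq:split} vanishes on
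this set. By Lemmas~\ref{lem:active} and \ref{lem:passive},
Lemma~\ref{lem:flow}(c) applies to both flows. In particular
$\dot x_c=\alpha_1\bar y$ decays exponentially, so $x_c$ converges too. Thin tubes
contain no singular point and no collision within a group. This proves the
claims on the trajectory.

Now let player $l$ use $u_l=u_l^*(x)+v$, and put $I(T)=\int_0^T|v|^2dt$. By
\eqref{eq:uq},
$\frac12(q_l+|u_l|^2)+\dot V_l=\frac12|u_l+\nabla_lV_l|^2=\frac12|v|^2$. Therefore
\begin{equation}\label{eq:square}
\frac12\int_0^T(q_l+|u_l|^2)\,dt=V_l(x(0))-V_l^*
 +\Big[\tfrac12I(T)-\big(V_l(x(T))-V_l^*\big)\Big].
\end{equation}
If $\dist(x(T),\M)\to0$, then $V_l(x(T))\to V_l^*$. The bracket then tends to
$\frac12I(\infty)\ge0$, which is zero for $v=0$.

(iii) We show that the bracket in \eqref{eq:square} has a nonnegative lower
limit for every deviation. Let $\varepsilon_a,\varepsilon_p$ be the constants of
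Lemma~\ref{lem:flow} for $E$ and $F$. Since $\varepsilon_a$ does not depend on
$\beta_1$, we can choose $\beta_1^*$ so that $\beta_1\le\beta_1^*$ implies
$\tau\le\tau_0$ and $5Y^*=\frac52m\alpha_1r_p^2\le\varepsilon_a$. Take $x(0)$ so
near $\M$ that Lemmas~\ref{lem:flow} and \ref{lem:small} apply, with the inputs
described in Lemma~\ref{lem:split}. Write $I=I(\infty)$.

\emph{Passive player.} Here $V_l-V_l^*\le F-F^*$. If $I\le8\varepsilon_p$, the
right side tends to zero. Otherwise it is at most
$\varepsilon_p+\frac14I(T)\le\frac12I(T)$ for large $T$.

\emph{Active player.} Here $V_l=E+Y$. If $I=\infty$, then \eqref{eq:coercive} and
Lemma~\ref{lem:flow}(a) give $V_l\le C+(\frac14+\frac1{4m})I(T)$, so the bracket
tends to $+\infty$. If $I<\infty$, Lemma~\ref{lem:small} gives
\[
\limsup(Y-Y^*)\le\min\{I/2,\,5Y^*\}\le\min\{I/2,\,\varepsilon_a\}.
\]
For $I\le8\varepsilon_a$ this suffices, because $E\to E^*$. For
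$I>8\varepsilon_a$, Lemma~\ref{lem:flow}(a) yields
$\limsup(V_l-V_l^*)\le2\varepsilon_a+I/4\le I/2$.
\end{proof}

\begin{remark}
The functions $E$, $F$ and $Y$ are invariant under reflections and graph
automorphisms. The theorem therefore also holds when either polygon is reflected,
or relabeled by an automorphism of its graph. The active circle is the outer one
if $r_a>r_p$, and the passive circle is the outer one if $r_p>r_a$.
\end{remark}

\section{Examples}\label{sec5}

The first three examples hold for all positive gains. They show that the
differences between Theorem~\ref{thm} and \cite[Theorem~2]{zhou} cannot be
avoided.

\begin{example}[The relative angle is free]
Take $x^*\in\M$ and rotate only the passive polygon by a small nonzero angle.
The result is an equilibrium that is arbitrarily close to $x^*$ but lies outside
the closed set $\M_{\rm T}(x^*)$. So no single $\M_{\rm T}(x^*)$ attracts a
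neighborhood, and $x^*$ must be allowed to depend on $x(0)$.
\end{example}

\begin{example}[Convergence is local]
If all players start on one line, every $u_l^*$ is parallel to that line. The
state stays collinear and cannot approach $\M$.
\end{example}

\begin{example}[The costs change sign]
Take $z=z^*$ and $y=\sigma y^*$ with $0<\sigma<1$. The gradient of $V^a$ in the
active positions vanishes. Hence, for active $l$,
\[
q_l=\frac{2m\alpha_1}n\langle y,\nabla P\rangle
 =\frac{2m\alpha_1\beta_1}{r_p}\big(\sigma^3-\sigma^{-1}\big)<0,\qquad
V_l-V_l^*=(\sigma^2-1)Y^*<0 .
\]
So for no fixed $\beta_1$ is $q_l$, or $V_l-V_l^*$, nonnegative on a neighborhood
of $\M$. The semi-definiteness claims of \cite{zhou} have to be read as in
Theorem~\ref{thm}(i), and a verification lemma for nonnegative costs does not
apply. Minimality does hold in restricted directions. By
Lemma~\ref{lem:active}, $V^a$ is locally minimal on $\M$ with respect to the
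active positions. By \eqref{eq:F}, $V^p$ is minimal on $\M$ among states whose
two centroids coincide.
\end{example}

\begin{example}[The simulated gains]
The gains in the simulations of \cite{zhou} give $\tau\approx0.452$ for
$(m,n)=(6,6)$, $\tau\approx0.455$ for $(7,5)$, and $\tau\approx0.949$ and $0.820$
for $(12,4)$. Theorem~\ref{thm}(ii) covers all of these gains. We do not claim
that they lie below the smaller threshold $\beta_1^*$ of part (iii).
\end{example}

\section{Conclusion}\label{sec6}

We have proved the encirclement theorem of \cite{zhou}, in its corrected local
form, by splitting the closed loop into two gradient flows. Stability rests on
the two formulas \eqref{eq:sos} and \eqref{eq:F}. The first shows what the three
active topologies have in common: every edge subtends at least a right angle at
the center. The second gives an explicit bound on the fleeing gain. Describing
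the full region of attraction is left for future work.

\section*{Appendix}

\textbf{Proof of Lemma~\ref{lem:small}.}
Measure lengths in units of $r_p$ and time in units of $1/\alpha_1$. With
$w=v/(m\alpha_1r_p)$, the equation becomes
\begin{equation}\label{eq:scaled}
\dot y=-\tau\nabla P_1(y)-(\bar y+w)\one,\qquad
P_1(y)=\sum_j\frac1{|y_j|}+\frac1{3\delta^3}\sum_je_j^3 .
\end{equation}
In these units $\int|w|^2dt=I/(2mY^*)$ and $Y/Y^*=\|y\|^2/n$. The function $P_1$
depends only on $n$.

\medskip
(a) Since $m\ge3$, we have $\int|w|^2dt\le5/3$. Put $\zeta=y-\bar y\one$, and let
$p$ be the restriction of $P_1-P_1(y^*)$ to vectors of mean zero. By
Lemma~\ref{lem:passive}, $y^*$ is a nondegenerate minimum of $p$, and
$\nabla P_1$ vanishes on $\Orb(y^*)$. Choose a tube $\U$ for $p$ on which
\eqref{eq:comp} holds and all $|\zeta_j|\ge0.99$. Choose $K$ with $Kp>1$ on
$\partial\U$, and set
\[
\Phi=Kp(\zeta)+|\bar y|^2,\qquad G=\|\nabla p(\zeta)\| .
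\]
While $\zeta\in\U$ and $\Phi\le0.95$, we have $|\bar y|<0.98$, so the segment from
$\zeta$ to $y$ keeps a fixed distance from the singularities. Hence
$\nabla P_1(y)=\nabla P_1(\zeta)+O(|\bar y|)$, and $\nabla P_1(\zeta)=O(G)$ by
\eqref{eq:comp}. The constants depend only on $n$. Thus \eqref{eq:scaled} gives
\[
\dot\Phi\le-K\tau G^2+C\tau|\bar y|(G+|\bar y|)-2|\bar y|^2+2|\bar y||w| .
\]
Use $2|\bar y||w|\le\frac95|\bar y|^2+\frac59|w|^2$ and
$C|\bar y|G\le\frac K2G^2+\frac{C^2}{2K}|\bar y|^2$. For small $\tau$ we obtain
\[
\dot\Phi\le-\tfrac12K\tau G^2-\tfrac1{10}|\bar y|^2+\tfrac59|w|^2
 \le-\lambda\tau\Phi+\tfrac59|w|^2 .
\]
If $\zeta(0)\in\U$ and $\Phi(0)<0.02$, then $\Phi<0.02+\frac{25}{27}<0.95$. So the
solution never leaves this region, and $\Phi\to0$. This proves (a).

\medskip
(b) By \eqref{eq:energy} and $F\ge0$, $F(y(t))$ is bounded and $\nabla F(y(t))$
is square integrable. So is $\dot y$. By \eqref{eq:coercive} and the singular
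term of $P$, the solution stays in a compact set on which no $y_j$ vanishes.
Thus $\|\nabla F(y(t))\|^2$ is integrable and uniformly continuous, and tends to
zero. It remains to show that every critical point of $F$ has $\|y\|^2\le6n$.

With $f_j=e_j(y_{j+1}-y_j)$, a critical point satisfies
\begin{equation}\label{eq:crit}
\delta^{-3}(f_{j-1}-f_j)=y_j/|y_j|^3-\bar y/\tau .
\end{equation}
Write $[\,\cdot\,]$ for the mean over $j$. Let $\xi_j=\operatorname{Re}y_j$, with
positive and negative parts $\xi_j^\pm\ge0$. Replacing $y$ by $-y$ if needed,
assume $\gamma=[\xi]/\tau\ge0$. Put
\[
L_\pm=[\xi^\pm],\quad Q_\pm=[(\xi^\pm)^2],\quad \nu_\pm=[(\xi^\pm/|y|)^3],\quad
X=Q_++Q_-,\quad \nu=\nu_++\nu_- .
\]
We claim that, for small $\tau$,
\begin{equation}\label{eq:claim}
X\le\max\{1,\sqrt{18\nu}\,\}.
\end{equation}
By rotation, the same then holds for the quantities $X',\nu'$ formed from the
imaginary parts. Since $\nu+\nu'\le1$, this gives
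$\|y\|^2/n=X+X'\le\max\{1+\sqrt{18},\sqrt{36}\}=6$, as required.

To prove \eqref{eq:claim}, suppose $X\ge1$. Let
$\sigma_j^\pm=\xi_{j+1}^\pm+\xi_j^\pm$ and
$\Delta_j^\pm=|\xi_{j+1}^\pm-\xi_j^\pm|$. Multiply the real part of
\eqref{eq:crit} by $\pm(\xi_j^\pm)^2$, which is nondecreasing in $\xi_j$, and sum
by parts. As $e_j\ge|\xi_{j+1}-\xi_j|\ge\Delta_j^\pm$, we get
\begin{equation}\label{eq:upper}
0\le D_\pm:=\delta^{-3}[\sigma^\pm(\Delta^\pm)^3]\le\nu_\pm\mp\gamma Q_\pm .
\end{equation}
Some $|\xi_j|$ is at least $1$ and $L_+\ge L_-$, so $L_+\ge1/n$. By
\eqref{eq:upper}, $\gamma\le1/Q_+\le L_+^{-2}\le n^3L_+$. Therefore
$L_-=L_+-\tau\gamma\ge\theta L_+$, where $\theta=1-\tau n^3$ is positive for
small $\tau$. In particular $\xi$ takes both signs. The Cauchy--Schwarz
inequality on the disjoint supports of $\xi^\pm$ gives
$L_+^2/Q_++L_-^2/Q_-\le1$. Hence
\begin{equation}\label{eq:L}
\theta^2L_\pm^2\le L_-^2\le Q_+Q_-/X .
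\end{equation}
Around the ring, $(\xi^\pm)^2$ rises from $0$ to at least $(Q_\pm/L_\pm)^2$ and
falls back. Its total variation is $n[\sigma^\pm\Delta^\pm]$, so H\"older's
inequality gives
\[
\Big(\frac{2Q_\pm^2}{nL_\pm^2}\Big)^3\le[\sigma^\pm\Delta^\pm]^3
 \le[\sigma^\pm]^2\,[\sigma^\pm(\Delta^\pm)^3]=4L_\pm^2\delta^3D_\pm .
\]
Since $n\delta\le2\pi$, it follows that $D_\pm\ge Q_\pm^6/(4\pi^3L_\pm^8)$. Divide
the two inequalities \eqref{eq:upper} by $Q_\pm$ and add them, so that $\gamma$
cancels. With \eqref{eq:L}, this yields
\[
\frac{\theta^8X^4(Q_+^5+Q_-^5)}{4\pi^3Q_+^4Q_-^4}\le\frac{\nu}{\min Q_\pm}.
\]
Put $k=\min Q_\pm/\max Q_\pm$ and use $X^2\ge4Q_+Q_-$ to obtain
$\theta^8X^2(k^3+k^{-2})\le\pi^3\nu$. By the weighted AM--GM inequality,
$k^3+k^{-2}\ge5\cdot108^{-1/5}>1.9$. As $\pi^3/1.9<17$, we have $X^2\le18\nu$ once
$\theta^8\ge17/18$. This proves \eqref{eq:claim} and the lemma.
\hfill$\square$

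\end{document}
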